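# Localizing the Integrality Test for Decentralized Market Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the participants of a market solve mixed-integer linear programs, linear equilibrium prices exist exactly when the convexified central planner's problem has an integral optimal solution. We show that this condition can be checked locally. Suppose that there are $T$ goods and at most $k$ integer variables per participant. Suppose also that the participants' mixed-integer hulls are polyhedra whose edge directions, restricted to the integer and output coordinates, can be chosen integral with entries of size at most $\Delta$. If an equilibrium exists, then there is one whose integer decisions lie within distance $R(k,T,\Delta)$ of those of any given optimal vertex. This bound does not depend on the number of participants or of continuous variables, nor on the right-hand sides, costs or demand. For rational data and given $\Delta$, it yields a fixed-parameter algorithm. For bounded participants with binary decisions, we can replace $T$ and $\Delta$ as parameters by the number of distinct output jumps. The problem is NP-hard if any one of $k$, $T$, $\Delta$ is unrestricted.

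*Key words and phrases.* Mixed-integer programming, Competitive equilibrium, Linear prices, Proximity, Fixed-parameter tractability.

## 1. Introduction

Power markets combine divisible goods with indivisible decisions, such as starting a plant. As a result, there may be no linear prices at which price-taking participants meet the demand (Scarf 1994). Market operators then resort to side payments (O'Neill et al. 2005; Gribik, Hogan, and Pope 2007). Yet exact equilibria are frequent in parts of the European electricity auction (Hübner 2026), so it is worth testing for them.

Hümbs, Martin, and Schewe (2022, Theorem 1) give such a test. If all participants' problems are in complete linear description, an equilibrium exists if and only if the LP-relaxation of the central planner's problem has an integral optimal solution. Bikhchandani and Mamer (1997) proved the corresponding statement for exchange economies, and Harks (2019) proved it for general convexified games. Grübel et al. (2021) give an algorithm for nonconvex players that relies on price bounds and global optimization. These tests leave a search over the integer decisions of all participants at once. The search is unnecessary under unimodularity assumptions on indivisible goods (Danilov, Koshevoy, and Murota 2001; Baldwin and Klemperer 2019; Hümbs, Martin, and Schewe 2022, Theorem 3).

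The closest results that shorten this search come from block-structured integer programming. For pure integer blocks with small coefficients, Cslovjecsek et al. (2021) bound the distance from a vertex of the convexified problem to an integer optimum, independently of the number of blocks. Small mixed-integer blocks with small coefficients are also tractable if the right-hand sides are integral (Brand, Koutecký, and Ordyniak 2021). With fractional right-hand sides, however, the problem is NP-hard already for blocks of constant size and coefficients in $\{0,\pm1\}$ (Brand et al. 2021, Theorem 1). Recent algorithms cover identical pure integer blocks (Koana and Kumabe 2026), or programs in which few constraints link continuous and integer variables (Ligthart 2026; Jansen, Ohnesorge, and Schumacher 2026). A market in which every participant has its own real limits on a divisible output lies outside all of these tractable classes.

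In this article we show that complete linear descriptions remove this obstacle. Theorem 1 sharpens the criterion of Hümbs, Martin, and Schewe: an integral optimal solution need only be sought within a distance of an optimal vertex that is independent of the number of participants. The new ingredient is Lemma 3. It says that a participant's extreme output in a given direction has a fractional part that, after a fixed scaling, does not depend on the participant's integer decisions. This turns the mixed-integer test into a pure integer one. To our knowledge, neither the lemma nor the resulting distance bound was known.

Section 3 treats binary decisions with arbitrarily many goods and arbitrarily large capacities. Section 4 shows that none of the parameters can be dropped.

## 2. Existence of linear prices near an optimal vertex

Let $\mathcal N=\{1,\dots,N\}$ be the set of participants. Participant $n$ chooses a vector $v$ of auxiliary and production variables. We write $p(v)\in\mathbb R^T$ for the production variables and $z(v)\in\mathbb R^k$ for the variables that must be integral. A variable may belong to both groups, and we pad $z$ with zeros so that $k\ge1$ is common to all participants. At prices $\pi\in\mathbb R^T$, participant $n$ solves

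$$\max\{\pi^\top p(v)-c_n^\top v: v\in X_n\},\qquad X_n=\{v\ge0: A_nv=b_n,\ z(v)\in\mathbb Z^k\}.\tag{1}$$

The market clears if

$$\sum_{n\in\mathcal N}p(v_n)=d.\tag{2}$$

**Definition 1** (Competitive equilibrium). *A competitive equilibrium consists of prices $\pi$ and optimal solutions $v_n$ of the problems (1) that satisfy (2).*

We assume throughout that each $P_n=\operatorname{conv}X_n$ is a nonempty polyhedron. For nonempty $X_n$, this holds if the data are rational (Meyer 1974). It also holds if (1) is in *complete linear description*, that is, if $P_n=\{v\ge0:A_nv=b_n\}$. The *convexified central planner's problem* is

$$\min\Big\{\sum_n c_n^\top v_n:\ v_n\in P_n\text{ for all }n,\ \sum_np(v_n)=d\Big\}.\tag{3}$$

Under complete linear descriptions, (3) is the usual LP-relaxation. We call a solution of (3) *integral* if every $z(v_n)$ is integral. The points of $P_n$ with integral $z$ are exactly those of $X_n$, and they include all vertices of $P_n$.

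**Definition 2** (Edge bound). *An integer $\Delta\ge1$ is an edge bound if every edge of every $P_n$, bounded or not, has a direction vector $y\neq0$ with $(z(y),p(y))\in\{-\Delta,\dots,\Delta\}^{k+T}$.*

Suppose that the descriptions are complete and the matrices $A_n$ are integral. By Cramer's rule, any bound on their subdeterminants is then an edge bound, whatever the real vectors $b_n$ are. For totally unimodular matrices we may take $\Delta=1$.

Put $D=k+T$, and let $L$ denote the encoding length of a rational instance. All constants hidden in $O(\cdot)$ are absolute.

**Theorem 1.** *There is a number $R=R(k,T,\Delta)\le2^{(D\Delta)^{O(D^3)}}$ such that the following holds for every market with edge bound $\Delta$.*

*(a) If (3) has no optimal solution, there is no competitive equilibrium. Otherwise let $v^*$ be any optimal vertex of (3). Then a competitive equilibrium exists if and only if (3) has an integral optimal solution $v$ with*

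$$\sum_{n\in\mathcal N}\|z(v_n)-z(v_n^*)\|_1\le R.\tag{4}$$

*(b) For rational data and given $\Delta$, one can compute a competitive equilibrium, or decide that none exists, in time $2^{(D\Delta)^{O(D^3)}}L^{O(1)}$. The descriptions need not be complete.*

Without condition (4), part (a) is the criterion of Hümbs, Martin, and Schewe (2022), in the convexified form due to Harks (2019). Every market covered by that criterion has an edge bound if its matrices are rational, so Theorem 1 refines the criterion for all such markets. The proof shows that all but $R+T$ participants can keep the integer decisions of $v^*$.

For a simple instance, let participant $n$ choose $z\in\{0,\dots,m_n\}$ and an output with $\alpha_n+z\le p\le\beta_n+2z$, where $0\le\alpha_n\le\beta_n$ are arbitrary reals. This description is complete and $\Delta=2$. The outputs lie on no common grid, so the market cannot simply be scaled to a pure integer one.

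We prove Theorem 1 through five lemmas. The first is the known criterion.

**Lemma 1** (Hümbs, Martin, and Schewe 2022; Harks 2019). *Every equilibrium allocation is optimal for (3). Suppose that (3) has an optimal solution, and let $\pi$ be an optimal multiplier for (2). Let $F_n$ be the face of $P_n$ on which $c_n^\top v-\pi^\top p(v)$ attains its minimum $\mu_n$. Then the optimal solutions of (3) are the choices $v_n\in F_n$ that satisfy (2). The integral ones are exactly the equilibrium allocations, and $\pi$ supports all of them.*

*Proof.* A best response over $X_n$ is also one over $P_n$. Summing the best-response inequalities and using (2) shows that an equilibrium allocation is optimal for (3). The description of the optimal solutions is complementary slackness. An integral point of $F_n$ lies in $X_n$ and solves (1) at the prices $\pi$. ∎

From now on we assume that (3) has an optimal solution, and we fix $\pi$ and the faces $F_n$. Define

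$$Q_n=\{(z(v),p(v)):v\in F_n\},\qquad S_n(z)=\{p:(z,p)\in Q_n\},$$

$$h_n(z,u)=\sup\{u^\top p:p\in S_n(z)\},\qquad Z_n=\{z\in\mathbb Z^k:S_n(z)\ne\emptyset\}.$$

By Lemma 1, decisions $z_n\in Z_n$ extend to an equilibrium if and only if

$$d\in S_1(z_1)+\dots+S_N(z_N).\tag{5}$$

Our next aim is to express (5) by a bounded number of inequalities. For a finite set $E\subset\mathbb Z^q$, call a nonempty polyhedron *$E$-spanned* if the direction space of each nonempty face is spanned by vectors of $E$.

If $E$ contains the unit vectors, define $E^\perp$ as follows. For any $q-1$ linearly independent vectors of $E$, include the normal vector formed by their signed maximal minors, and include its negative. Then $E^\perp$ contains the positive and negative unit vectors and has at most $2|E|^{q-1}$ elements. If the entries in $E$ have size at most $a$, those in $E^\perp$ have size at most $q!\,a^q$.

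We use the two sets

$$E_0=\{-\Delta,\dots,\Delta\}^D,\qquad E_1=\{-\Delta_1,\dots,\Delta_1\}^T,\quad\text{where }\Delta_1=(k+1)!\,\Delta^{k+1}.$$

**Lemma 2.** *(a) Minkowski sums of $E$-spanned polyhedra are $E$-spanned. The image of an $E$-spanned polyhedron under an integral linear map is spanned by the image of $E$.*

*(b) If $E$ contains the unit vectors and $Q$ is $E$-spanned, then $Q=\{x:a^\top x\le\sup_{y\in Q}a^\top y\text{ for all }a\in E^\perp\}$.*

*(c) Every $Q_n$ is $E_0$-spanned, and every nonempty $S_n(z)$ is $E_1$-spanned.*

*Proof.* (a) Faces of a sum are sums of faces, and faces of an image are images of faces.

(b) Choose from $E$ a basis of the direction space of $Q$, and extend it by unit vectors to a basis of $\mathbb R^q$. Omitting one added vector at a time gives normals in $E^\perp$ that describe the affine hull of $Q$. For a given facet, choose the first basis so that all but one of its vectors span the direction space of the facet. Omitting the remaining vector gives a normal in $E^\perp$ that defines the facet.

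(c) The polyhedron $F_n$ lies in the nonnegative orthant, so it is pointed. The direction space of each of its faces is therefore spanned by edge directions, and (a) gives the first claim.

Consider a face of $S_n(z)$ and a point $p$ in its relative interior. Let $\Phi$ be the smallest face of $Q_n$ containing $(z,p)$, with direction space spanned by vectors $(\zeta_i,\gamma_i)\in E_0$. The direction space of the face of $S_n(z)$ is

$$\Big\{\sum_i\alpha_i\gamma_i:\sum_i\alpha_i\zeta_i=0\Big\}.$$

By Cramer's rule, the solutions of $\sum_i\alpha_i\zeta_i=0$ are spanned by integral vectors with at most $k+1$ nonzero entries, each of size at most $k!\,\Delta^k$. For these vectors, $\sum_i\alpha_i\gamma_i\in E_1$. ∎

The nonempty slices of $Q_n$ share one recession cone, so whether $h_n(z,u)$ is finite does not depend on $z$. Let $U$ be the set of those $u\in E_1^\perp$ for which it is finite for all $n$. This set contains the negative unit vectors. By Lemma 2, condition (5) is equivalent to

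$$u^\top d\le\sum_nh_n(z_n,u)\qquad\text{for all }u\in U.\tag{6}$$

The terms in (6) are arbitrary real numbers. The following lemma shows that their fractional parts can be moved to the left-hand side once and for all. Let $\Lambda$ be the least common multiple of $1,\dots,k!\,\Delta^k$.

**Lemma 3.** *For all $n\in\mathcal N$, $u\in U$ and $z,z'\in Z_n$, the number $\Lambda\big(h_n(z,u)-h_n(z',u)\big)$ is an integer.*

*Proof.* Let $\Theta$ be the set of $\theta\in\mathbb R^k$ for which $\theta^\top z+u^\top p$ is bounded above on $Q_n$. This set is convex. For $\theta\in\Theta$, let $\Phi(\theta)$ be the face of maximizers. It is the image of a face of $P_n$, which has a vertex. Hence $\Phi(\theta)$ contains a point with integral $z$.

We first compare two points $(z,p),(z',p')\in\Phi(\theta)$ with integral $z,z'$. The direction space of $\Phi(\theta)$ is spanned by vectors $(\zeta_i,\gamma_i)\in E_0$, and these satisfy $\theta^\top\zeta_i=-u^\top\gamma_i$. Write $z-z'=\sum_i\alpha_i\zeta_i$ using only linearly independent $\zeta_i$. By Cramer's rule, the $\alpha_i$ have a common denominator of at most $k!\,\Delta^k$. Thus

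$$\Lambda u^\top(p-p')=-\Lambda\theta^\top(z-z')=\sum_i(\Lambda\alpha_i)\,u^\top\gamma_i\in\mathbb Z.$$

It follows that $\Lambda u^\top p$ has the same class $\psi(\theta)\in\mathbb R/\mathbb Z$ at all points of $\Phi(\theta)$ with integral $z$.

If $\theta'\in\Theta$ is close enough to $\theta$, then $\Phi(\theta')\subseteq\Phi(\theta)$, because $Q_n$ is a polyhedron. So $\psi$ is locally constant on the connected set $\Theta$, and hence constant.

Finally, let $z\in Z_n$ and let $p\in S_n(z)$ attain $h_n(z,u)$. Dualizing the equations that fix $z$ gives a $\theta\in\Theta$ with $(z,p)\in\Phi(\theta)$. Therefore $\Lambda h_n(z,u)$ lies in the class $\psi$, for every $z\in Z_n$. ∎

Choose any $z_n^0\in Z_n$, and put

$$\varphi_{n,u}=\Lambda h_n(z_n^0,u),\qquad\tau_u=\Big\lceil\Lambda u^\top d-\sum_n\varphi_{n,u}\Big\rceil,$$

$$W_n=\{(z,t)\in\mathbb R^k\times\mathbb R^U:\ S_n(z)\neq\emptyset,\ \ t_u\le\Lambda h_n(z,u)-\varphi_{n,u}\text{ for all }u\in U\}.$$

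We obtain the pure integer system

$$w_n=(z_n,t_n)\in W_n\cap(\mathbb Z^k\times\mathbb Z^U)\ \text{ for all }n,\qquad\sum_nt_n=\tau.\tag{7}$$

**Lemma 4.** *Decisions $z_n\in Z_n$ extend to a competitive equilibrium if and only if they extend to a solution of (7). Moreover, $W_n=\{w:Bw\le\beta_n\}$, where the entries of $\beta_n$ are real or $+\infty$ and $B$ is an integral matrix common to all participants. The number of rows of $B$ and the logarithm of its largest absolute entry are at most $(D\Delta)^{O(D^3)}$.*

*Proof.* By Lemma 3, the numbers $\Lambda h_n(z_n,u)-\varphi_{n,u}$ are integers. So (6) holds if and only if their sum over $n$ is at least $\tau_u$ for each $u\in U$. Since $t_u$ can be decreased freely within $W_n$, this proves the first claim.

For fixed $u$, consider the pairs $(z,t_u)$ allowed in $W_n$. They form a translate of the sum of $\{(z,\Lambda u^\top p):(z,p)\in Q_n\}$ and the ray in direction $(0,-1)$. By Lemma 2, this polyhedron is $E_u$-spanned, where $E_u$ consists of the unit vectors and the vectors $(\zeta,\Lambda u^\top\gamma)$ with $(\zeta,\gamma)\in E_0$. As rows of $B$ we take the vectors of all the sets $E_u^\perp$, padded with zeros.

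The size bounds follow from

$$|U|\le2|E_1|^{T-1}\le(D\Delta)^{O(D^3)},\qquad\|u\|_\infty\le(D\Delta)^{O(D^2)},$$

$$|E_u^\perp|\le(D\Delta)^{O(D^2)},\qquad\log\Lambda\le(D\Delta)^{O(D)}.\qquad∎$$

To bound distances in (7), we use the two-level decomposition known from $n$-fold integer programming. Call $x$ *conformal* to $y$ if each $x_i$ lies between $0$ and $y_i$. We need the following result of Eisenbrand, Hunkenschröder, and Klein (2018).

> (∗) Let an integral matrix have $m$ rows and entries of size at most $a$. Every integral vector $y$ in its kernel is a sum of integral kernel vectors that are conformal to $y$ and have $\ell_1$-norm at most $(2ma+1)^m$.

With $m$ and $a\geq 1$ taken from $B$, put $G_1=(2ma+1)^m$ and $G_2=(2|U|G_1+1)^{|U|}$.

**Lemma 5.** *Let $(z_n',p_n')\in Q_n$ satisfy $z_n'\in\mathbb Z^k$ and $\|\sum_np_n'-d\|_\infty\le\delta$. Then there are integral points $w_n'=(z_n',t_n')\in W_n$ with the following property. If (7) has a solution, it has a solution $w$ with*

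$$\sum_n\|w_n-w_n'\|_1\le G_1G_2\sum_{u\in U}\big(1+\Lambda\delta\|u\|_1\big).$$

*Proof.* Start with $t'_{n,u}=\Lambda h_n(z_n',u)-\varphi_{n,u}$, which is an integer. Since $h_n(z'_n,u)\ge u^\top p'_n$, we have

$$\sum_nt'_{n,u}\ge\tau_u-1-\Lambda\delta\|u\|_1.$$

Whenever this sum exceeds $\tau_u$, decrease $t'_{1,u}$ until the sum equals $\tau_u$. The integral vector $e=\tau-\sum_nt_n'$ then satisfies $0\le e_u\le1+\Lambda\delta\|u\|_1$.

Let $\bar w$ solve (7), and put $y_n=\bar w_n-w_n'$. Apply (∗) to the matrix $(B\ \ {-I})$ and the vector $(y_n,By_n)$. This splits $y_n$ into integral *pieces* of $\ell_1$-norm at most $G_1$ whose images under $B$ are conformal to $By_n$. If we add any subset of these pieces to $w_n'$, the value of each row of $B$ stays between its values at $w_n'$ and $\bar w_n$. The result therefore lies in $W_n$.

Now form a matrix with $|U|$ rows. Its columns are the $t$-parts of all pieces of all participants, together with $e_u$ copies of the negative $u$-th unit vector for each $u$. The columns sum to zero, and the entries have size at most $G_1$. Applying (∗) to the all-ones vector partitions the columns into sets that sum to zero and have at most $G_2$ elements each.

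Keep only the sets that contain one of the added unit columns. There are at most $\|e\|_1$ such sets, and the $t$-parts of their pieces sum to $e$. Adding these pieces to $w'$ gives a solution of (7) at distance at most $\|e\|_1G_1G_2$. ∎

*Proof of Theorem 1.* (a) Lemma 1 gives the first statement and the sufficiency of the condition. For necessity, suppose that an equilibrium exists.

At most $T$ of the points $v_n^*$ fail to be vertices of $P_n$. Otherwise $T+1$ participants would have directions $y_n\ne0$ with $v_n^*\pm y_n\in P_n$. A linear dependence among their outputs $p(y_n)$ would then contradict the assumption that $v^*$ is a vertex. This is the Shapley–Folkman argument (Starr 1969).

Write $q_n^*=(z(v_n^*),p(v_n^*))\in Q_n$. If $v_n^*$ is a vertex, put $q_n'=q_n^*$. For the other participants we round as in Cook et al. (1986). Take a point $q^\circ\in Q_n$ with integral $z$, and consider the cone

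$$\{y:\ a^\top y\ge0\text{ for all }a\in E_0^\perp\text{ with }a^\top(q_n^*-q^\circ)\ge0\}.$$

It is pointed and contains $q_n^*-q^\circ$, and its extreme rays are generated by vectors of $(E_0^\perp)^\perp$. Hence $q_n^*-q^\circ=\sum_i\alpha_iy_i$ with $\alpha_i\ge0$ and at most $D$ such vectors $y_i$. Put $q_n'=q^\circ+\sum_i\lfloor\alpha_i\rfloor y_i$.

For every $a\in E_0^\perp$, the value $a^\top q'_n$ lies between $a^\top q^\circ$ and $a^\top q_n^*$. So $q_n'\in Q_n$ by Lemma 2. The point $q'_n$ has integral $z$, and

$$\|q_n'-q_n^*\|_\infty\le\rho:=D\cdot D!\,(D!\,\Delta^D)^D.$$

The points $q_n'$ satisfy the assumption of Lemma 5 with $\delta=T\rho$. Lemmas 4 and 5 now give an equilibrium with

$$\sum_n\|z(v_n)-z(v_n^*)\|_1\le Tk\rho+G_1G_2\sum_{u\in U}\big(1+\Lambda T\rho\|u\|_1\big).$$

The right-hand side is largest when $U=E_1^\perp$. We define $R$ as that value, rounded up. It depends only on $k$, $T$ and $\Delta$, and the estimates in Lemma 4 give $R\le2^{(D\Delta)^{O(D^3)}}$.

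(b) With complete descriptions, linear programming yields $v^*$, $\pi$ and the $\mu_n$, or shows that (3) has no optimal solution. For other descriptions we use three standard facts:

- The polyhedron $P_n$ is generated by points and rays of polynomial encoding length (Conforti, Cornuéjols, and Zambelli 2014, Section 4.8).
- A mixed-integer linear program with $k$ integer variables can be solved in time $2^{O(k^3)}$ times a polynomial (Lenstra 1983).
- For rational polyhedra with such size bounds, optimization and separation are polynomially equivalent, and optimal vertices of pointed polyhedra can be computed (Grötschel, Lovász, and Schrijver 1988, Chapter 6).

Together they solve both (3) and its dual

$$\max\Big\{\pi^\top d+\sum_n\mu_n:\ \mu_n\le c_n^\top v-\pi^\top p(v)\text{ for all }n\text{ and }v\in P_n\Big\}.$$

If $z(v_n^*)$ is integral, put $q'_n=q^*_n$. For each of the at most $T$ other participants, Lenstra's algorithm finds a point $q_n'\in Q_n$ with integral $z$ and $\|q_n'-q_n^*\|_\infty\le\rho$.

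For integral $z$, the value $h_n(z,u)$ is that of a linear program. It is obtained by adding $z(v)=z$ and $c_n^\top v-\pi^\top p(v)=\mu_n$ to the given description. We can therefore compute $U$, $\tau$ and $w'$, and test integral points for membership in $W_n$.

Now run a dynamic program over $n=1,\dots,N$. Its state is the partial sum of the vectors $t_n-t_n'$, restricted to $\{-R,\dots,R\}^U$. Its transitions are the integral points $w_n\in W_n$ with $\|w_n-w_n'\|_\infty\le R$. By Lemma 5, it finds a solution of (7) whenever there is one. It takes $(2R+1)^{O(k+|U|)}L^{O(1)}$ time, which is within the claimed bound. A last linear program, with the integer decisions fixed, gives the continuous variables. ∎

The edge bound cannot be read from an incomplete description.

**Example 1** (Incomplete description). For $0<a<1$, consider an integer variable $z$ and an output $p$ with

$$0\le z\le1,\qquad0\le p\le a,\qquad0\le z-p\le1-a.\tag{8}$$

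The matrix is totally unimodular, and the feasible points are $(0,0)$ and $(1,a)$. Let $\ell$ be even. Take $\ell$ participants with $a=(\ell+1)/(\ell+2)$ and $\ell+1$ participants with $a=\ell/(\ell+2)$. Let all costs be zero, and let $d=\ell(\ell+1)/(\ell+2)$.

Since $\ell$ and $\ell+1$ are coprime, there are exactly two equilibrium allocations. In each, one group produces and the other does not. Problem (3) has an optimal vertex in which $\ell/2$ members of each group have $z=1$, one more member of the second group has $z=1/2$, and the rest have $z=0$. Its distance from both equilibria is $N/2$.

## 3. A special case with binary decisions and large capacities

Large capacities lead to a large edge bound, and long planning horizons lead to many goods. For binary decisions, there is a second refinement of the criterion in which neither is a parameter.

In this section every $X_n$ is bounded, and $z(v)\in\{0,1\}^k$ for all $v\in X_n$. A *switching vector* is a difference $p(v')-p(v)$, where $v,v'$ are adjacent vertices of some $P_n$ and $z(v)\ne z(v')$. Let $\Gamma$ be the set of switching vectors, and put $g=|\Gamma|$. Edges along which $z$ is constant are not restricted.

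**Example 2** (Unit with a portfolio). Each participant owns a unit whose output in each period lies in $\{0\}\cup[a,b]$, subject to its own min-up/min-down times. It also owns an arbitrary bounded polyhedral portfolio without integer variables, whose output is added to that of the unit. Then $P_n$ is isomorphic to a product, so the portfolio is constant along every edge that changes $z$. Switching vectors thus have entries in $\{0,\pm a,\pm b,\pm(b-a)\}$. If $J$ different pairs $(a,b)$ occur, then $g\le7^TJ$, however large the capacities are.

For any description of the $X_n$, the disjunctive formulation of Balas (1998) writes (3) as the linear program

$$\begin{aligned}\min\ &\sum_{n,z}c_n^\top v_{n,z}\\ \text{s.t. }&A_nv_{n,z}=\lambda_{n,z}b_n,\quad z(v_{n,z})=\lambda_{n,z}z,\quad v_{n,z}\ge0,\quad\lambda_{n,z}\ge0&&\text{for all }n\text{ and }z\in\{0,1\}^k,\\ &\sum_z\lambda_{n,z}=1&&\text{for all }n,\\ &\sum_{n,z}p(v_{n,z})=d.\end{aligned}\tag{9}$$

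The known criterion asks for an optimal solution in which every $\lambda_{n,z}$ is integral. It turns out that a bounded number of totals suffices, even if no two participants are alike.

**Theorem 2.** *There is a computable function $K(k,g)$ with the following property. In every market with bounded participants and binary decisions, $\mathcal N$ can be partitioned into at most $K(k,g)$ groups such that a competitive equilibrium exists if and only if (9) has an optimal solution with*

$$\sum_{n\in C}\lambda_{n,z}\in\mathbb Z\qquad\text{for every group }C\text{ and every }z\in\{0,1\}^k.\tag{10}$$

*For rational data, one can compute an equilibrium, or decide that none exists, in time $f(k,g)L^{O(1)}$ for a computable function $f$. The algorithm does not need to know $\Gamma$ or $g$.*

Counting units instead of labeling them is standard for identical generators (Knueven, Ostrowski, and Watson 2018). The point of Theorem 2 is that members of a group need not be identical.

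We keep the notation of Section 2, and take $z_n^0$ to be the lexicographically smallest element of $Z_n$. Put

$$\eta_{n,z}(u)=h_n(z,u)-h_n(z_n^0,u)\qquad\text{for }z\in Z_n,\ u\in\mathbb R^T.$$

Call two participants *equivalent* if they have the same set $Z_n$ and the same functions $\eta_{n,z}$.

**Lemma 6.** *Let $\sigma=(g+1)^{2^k}$. There are at most $K(k,g)=(1+\sigma^{\sigma!})^{2^k}$ equivalence classes.*

*Proof.* Fix $n$ and $u$. Form a graph on $Z_n$ by joining $z$ and $z'$ if $h_n(z',u)-h_n(z,u)=u^\top\gamma$ for some $\gamma\in\Gamma$. We claim that this graph is connected.

For $\theta\in\mathbb R^k$, let $Z(\theta)$ be the set of maximizers of $\theta^\top z+h_n(z,u)$ over $Z_n$. Consider the face of $F_n$ that maximizes $\theta^\top z(v)+u^\top p(v)$. Fixing $z$ to a binary vector defines a face of $F_n$, so the $z$-parts of the vertices of the maximizing face are exactly the elements of $Z(\theta)$. Each such vertex $v$ satisfies $u^\top p(v)=h_n(z(v),u)$. Since the vertex-edge graph of a polytope is connected, $Z(\theta)$ lies in one component of our graph.

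The sets $\{\theta:z\in Z(\theta)\}$ are closed and cover $\mathbb R^k$. They are nonempty because each $z$ is a vertex of the cube. Two or more components would therefore split $\mathbb R^k$ into finitely many disjoint nonempty closed sets, which is impossible. This proves the claim.

Let $\Gamma'$ be the set of sums of at most $2^k-1$ switching vectors, including the empty sum. Then $|\Gamma'|\le\sigma$. By the claim, for every $u$ there is a $\gamma\in\Gamma'$ with $\eta_{n,z}(u)=u^\top\gamma$.

The strict orderings of the numbers $u^\top\gamma$, for $\gamma\in\Gamma'$, define at most $\sigma!$ open convex regions with dense union. The function $\eta_{n,z}$ is continuous, so on each region it equals $u^\top\gamma$ for a single $\gamma$. These choices determine it everywhere. For each $z\in\{0,1\}^k$, either $z\notin Z_n$ or $\eta_{n,z}$ is one of at most $\sigma^{\sigma!}$ functions. ∎

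**Lemma 7.** *Take a partition of $\mathcal N$ such that $Z_n$ is constant on each group, and an optimal solution of (9) that satisfies (10). Then there are $z_n\in Z_n$ such that exactly $\sum_{n\in C}\lambda_{n,z}$ members of each group $C$ receive the decision $z$. For any such assignment, if all values $\eta_{n,z}(u)$ at some $u$ are constant on each group, then $u^\top d\le\sum_nh_n(z_n,u)$.*

*Proof.* By Lemma 1, $\sum_zv_{n,z}$ lies in the face $F_n$. Hence $v_{n,z}/\lambda_{n,z}\in F_n$ and $z\in Z_n$ whenever $\lambda_{n,z}>0$. If $\lambda_{n,z}=0$, then $v_{n,z}=0$, because $X_n$ is bounded and nonempty.

The totals of a group $C$ are nonnegative integers that sum to $|C|$, so the assignment exists. Moreover,

$$u^\top d\le\sum_n\sum_{z\in Z_n}\lambda_{n,z}h_n(z,u)=\sum_nh_n(z_n^0,u)+\sum_n\sum_{z\in Z_n}\lambda_{n,z}\eta_{n,z}(u).$$

The last sum depends only on the group totals, so it equals $\sum_n\eta_{n,z_n}(u)$. ∎

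*Proof of Theorem 2.* If (9) has no optimal solution, there is no equilibrium and any partition will do. Otherwise take the equivalence classes as groups. An equilibrium gives an optimal solution with integral $\lambda$, which satisfies (10) for every partition. Conversely, given (10), Lemma 7 applies to every $u\in\mathbb R^T$. This implies (5), so an equilibrium exists.

For the algorithm, solve (9), compute $\pi$ and the sets $Z_n$ by linear programming, and group the participants by $Z_n$. Then repeat the following steps.

1. Use Lenstra's algorithm to look for an optimal solution of (9) that satisfies (10) for the current partition. This needs $2^k$ integer variables per group. If there is no such solution, report that no equilibrium exists.
2. Choose decisions $z_n$ as in Lemma 7, and test (5) by linear programming. If it holds, return the resulting equilibrium.
3. Otherwise, Farkas' lemma gives a vector $u$ of polynomial encoding length with $u^\top d>\sum_nh_n(z_n,u)$. Split every group according to the vectors $(\eta_{n,z}(u))_{z\in Z_n}$.

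By Lemma 7, step 3 splits at least one group. It never separates equivalent participants. By Lemma 6, there are thus at most $K(k,g)$ rounds, each with at most $2^kK(k,g)$ integer variables. ∎

## 4. Computational complexity

We now show that the parameters in Theorems 1 and 2 are all needed, unless P = NP.

**Theorem 3.** *For rational data, deciding whether a competitive equilibrium exists is NP-hard in each of the following cases, even for bounded participants with binary decisions.*

*(a) The descriptions are complete, and $k=\Delta=1$.*

*(b) The descriptions are complete, and $k=T=1$.*

*(c) The descriptions are complete, $T=\Delta=1$ and $g\le3$. One participant with a totally unimodular matrix and an integral right-hand side suffices.*

*(d) The matrices are totally unimodular and $k=T=1$, but the descriptions need not be complete.*

Cases (a) and (b) are standard encodings, and (d) is a market version of Theorem 1 of Brand et al. (2021). Case (c) is related to the hardness of totally unimodular mixed-integer systems with fractional right-hand sides (Conforti et al. 2009). Here the demand is the only fractional number. So the existence result of Hümbs, Martin, and Schewe (2022, Theorem 3) turns into a hard decision problem once the single good is divisible.

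*Proof.* All costs are zero. An equilibrium then exists, with $\pi=0$, if and only if the market can be cleared. The problems that we reduce from are NP-complete (Garey and Johnson 1979).

(a) Given an instance of exact cover, introduce one good per element, with demand one. Each set $S$ becomes a participant with $z\in\{0,1\}$ and continuous output $p=z\chi_S$, where $\chi_S$ is the incidence vector of $S$.

(b) Given an instance of subset sum with numbers $a_n$ and target $d$, let participant $n$ have $z\in\{0,1\}$ and $p=a_nz$.

(d) Scale the subset sum instance so that $0<a_n<1$, and use description (8).

(c) Given a CNF formula with clauses $1,\dots,r$, we build a network in which all arcs have capacity one.

- Each occurrence $o$ of a literal in a clause has a continuous arc $(a_o,b_o)$.
- Each variable has a source with supply one and a sink with demand one. For each of its two literals, a path leads from the source to the sink through the arcs of all occurrences of that literal. The connecting arcs on these paths must carry integral flow.
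- Clause $j$ has nodes $s_j$ and $t_j$, and continuous arcs $(s_j,a_o)$ and $(b_o,t_j)$ for its occurrences $o$.
- Continuous arcs $f_j=(t_j,s_{j+1})$ join the clauses in a cycle, with $s_{r+1}=s_1$.

The participant chooses a feasible flow, its output is the flow on $f_r$, and $d=1/2$. The matrix is totally unimodular and the right-hand side is integral. So the description is complete, $\Delta=1$, and $\Gamma\subseteq\{0,\pm1\}$.

Given a satisfying assignment, send one unit along the path of each false literal. Send half a unit around the cycle through one true literal of each clause. This clears the market.

Conversely, take a flow that clears the market. The nodes of clause $j$ and its occurrences meet the rest of the network only in $f_{j-1}$, $f_j$ and arcs with integral flow. Hence the flows on all $f_j$ agree modulo one, and each equals $1/2$.

The arcs $(s_j,a_o)$ and $(b_o,t_j)$ therefore carry at most $1/2$. By flow conservation on $\{a_o,b_o\}$, the integral flow entering $a_o$ equals the integral flow leaving $b_o$. So the connecting arcs of each literal path all carry the same flow. For each variable, exactly one path carries flow one, and we declare its literal false.

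In clause $j$, some arc $(s_j,a_o)$ has positive flow. Since $(a_o,b_o)$ has capacity one, the integral flow entering $a_o$ is zero. That literal is true, so the formula is satisfied. ∎

## 5. Conclusion

Complete linear descriptions do more than identify the right relaxation for the equilibrium test. Together with small subdeterminants, they give an edge bound. For a fixed edge bound and fixed numbers of goods and of integer variables per participant, the search for an equilibrium is confined to a bounded change in the integer decisions of an optimal vertex, however large the market is. For bounded participants with a fixed number of binary decisions and of switching vectors, integrality need only be imposed on a bounded number of group totals.

Our bounds grow very fast with the parameters, and we do not claim that the algorithms are practical as stated. We do not know whether $R$ can be made singly exponential, or whether Theorem 2 extends to general integer variables with large ranges.
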